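\documentclass{article}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\bm{\mathcal{A}}}
\newcommand{\tT}{\bm{\mathcal{T}}}
\newcommand{\tU}{\bm{\mathcal{U}}}
\newcommand{\tX}{\bm{\mathcal{X}}}
\newcommand{\oA}{\mathcal{A}}
\newcommand{\oP}{\mathcal{P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\wZ}{\widetilde{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nr}[1]{\|#1\|_{(r)}}
\newcommand{\na}[1]{\|#1\|_{[r]}}
\newcommand{\nb}[1]{\|#1\|_{\bullet}}

\title{Implicit Regularization for Tubal Tensor Factorizations\\ at Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
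\maketitle

\begin{abstract}
We study the recovery of a positive semidefinite $n\times n\times k$ tensor of tubal rank $r$ by gradient descent on an overparametrized factorization with a random initialization of small scale $\alpha$. Existing guarantees need a number of measurements that is quadratic in $r$ and grows like the eighth power of the condition number $\kappa$ of the factor. We prove that, up to logarithmic factors in the dimensions, $\kappa$ and the accuracy, $nrk$ Gaussian measurements suffice when the factor has at least $\max\{3r,n/2\}$ columns, and $\kappa^4nrk$ suffice when it has at least $3r$ columns. The recovery error improves from order $\alpha^{21/16}$ to the sharp order $\alpha^2$. To our knowledge, these sample bounds for small random initialization are new for matrices ($k=1$) as well. The proof rests on a stability estimate for the entire trajectory, including its passages near saddle points.
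\end{abstract}

\section{Introduction}

An overparametrized model can fit its training data in many ways, and the training algorithm decides which fit is returned. Low-rank recovery is one of the few nonconvex settings where this implicit regularization can be analyzed in full. There, gradient descent from a small random initialization favors solutions of low rank. A basic quantitative question is whether this bias uses the data as efficiently as an explicit regularizer does.

For matrix factorizations, the bias was established in \cite{LMZ,SS}. Karnik, Veselovska, Iwen and Krahmer \cite{KVIK} proved it for tubal tensor factorizations. A tensor of size $n\times n\times k$ and tubal rank $r$ has on the order of $nrk$ degrees of freedom, but their hypotheses call for at least $\kappa^8nr^2k$ Gaussian measurements. We analyze the same algorithm and, up to logarithms, remove the extra factor $r$. For wide factorizations we remove the power of $\kappa$ too.

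\paragraph{Related work:} Li, Ma and Zhang \cite{LMZ} treated matrix sensing with square factors, and St\"oger and Soltanolkotabi \cite{SS} treated factors of any width. Jin et al.\ \cite{JLLDL} showed that the components of the target are learned one after another. These works rely on the restricted isometry property (RIP) with a constant of order at most $r^{-1/2}$, and so their sample bounds are at least quadratic in $r$. For fully observed matrices, gradient flow solves a Riccati equation, which was used to study incremental learning in \cite{MV}.

St\"oger and Zhu \cite{SZ} obtained a sample bound linear in $r$ for factorized gradient descent, namely $m\gtrsim\kappa^4nr$ in our notation. They assume a known rank and a spectral initialization, and they decouple the iterates from the measurements by means of virtual sequences. Rank-optimal bounds have since been proved for scaled gradient descent \cite{LH} and for a Riemannian Gauss--Newton method \cite{WCXY}. The dependence on the condition number is raised as an open problem in \cite{SZ,LH}, and \cite{LH} also lists small random initialization and overparametrization as open directions.

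For the tubal product of \cite{KM}, the closest results are \cite{KVIK} and its extension by Liu et al.\ \cite{LGW} to noisy measurements and all widths $R\ge r$. The theorem of \cite{KVIK} is stated for an RIP constant $\delta\lesssim\kappa^{-4}r^{-1/2}$. Its proof (Appendix F there) uses smallness of $\kappa^4\sqrt{rk}\,\delta$, and \cite{LGW} assumes $\delta\lesssim\kappa^{-4}(rk)^{-1/2}$ explicitly. In both analyses the initialization contributes an error of order $\alpha^{21/16}$, and $\alpha$ must be exponentially small in $\kappa^2$ for every width.

\paragraph{Our contribution:} The table compares the guarantees for noiseless Gaussian measurements. In its last two rows, logarithmic factors in $n,k,\kappa$ and the target accuracy are omitted.
\begin{center}
\begin{tabular}{llll}
 & width & measurements & error\\ \hline
\cite{KVIK}, as stated & $R\ge3r$ & $\kappa^8nr^2k$ & $\alpha^{21/16}$\\
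\cite{LGW} & $R\ge r$ & $\kappa^8nr^2k^2$ & $\alpha^{21/16}$\\
Theorem \ref{thm:rip} & $R\ge3r$ & $\kappa^4nr^2k^2$ & $\alpha^{2-\eta}$\\
Theorem \ref{thm:main} & $R\ge3r$ & $\kappa^4nrk$ & $\alpha^{2}$\\
Theorem \ref{thm:main} & $R\ge\max\{3r,n/2\}$ & $nrk$ & $\alpha^{2}$
\end{tabular}
\end{center}
For $R\ge n/2$, a polynomially small $\alpha$ is enough, and the number of iterations is $\kappa^2$ up to logarithms. We also allow the Fourier slices of the target to have different ranks.

We take the virtual sequences from \cite{SZ}, and the ideas of an initial power-method stage and of a signal--noise splitting from \cite{LMZ,SS,KVIK}. The new ingredients are a stability estimate for the whole trajectory (Lemma \ref{lem:stab}) and a coupling of the true and virtual initializations (Lemma \ref{lem:spec}).

\paragraph{Organization:} Section \ref{sec:not} fixes notation, Section \ref{sec:main} states the problem and the results, and Section \ref{sec:out} explains the strategy. Section \ref{sec:con} discusses what remains open. The complete proofs are in the appendices.

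\section{Notation and Preliminaries}\label{sec:not}

For $\tT\in\R^{p\times q\times k}$, let $\operatorname{bcirc}(\tT)\in\R^{pk\times qk}$ be the block-circulant matrix whose first block column lists the frontal slices of $\tT$. The tubal product $*$ and the tubal transpose correspond to the product and transpose of these matrices \cite{KM}. The unnormalized discrete Fourier transform of the tubes produces $k$ \emph{Fourier slices} in $\mathbb{C}^{p\times q}$, which are real or come in conjugate pairs. The matrix $\operatorname{bcirc}(\tT)$ is unitarily equivalent to their direct sum.

The \emph{tubal rank} of $\tT$ is the largest rank of a Fourier slice. We write $\|\tT\|$ and $\smin(\tT)$ for the largest and the smallest nonzero singular value of $\operatorname{bcirc}(\tT)$, and $\kappa(\tT)$ for their ratio. This is the condition number of \cite{KVIK} whenever the latter is finite. The inner product and the norm $\|\tT\|_F$ are entrywise, and $S^{n\times n\times k}$ is the space of tensors with $\tT^\top=\tT$. The symbol $\lesssim$ hides absolute constants, and $|\cdot|$ is the Euclidean norm of a vector.

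\section{Main Results}\label{sec:main}

\paragraph{Problem Formulation} Fix a nonzero $\tX\in\R^{n\times r\times k}$ with $r\le n$, and put $\kappa=\kappa(\tX)$. We observe $\bm y=\oA(\tX*\tX^\top)\in\R^m$, where $\oA(\tT)_i=\ip{\tA_i,\tT}$ and $\tA_i\in S^{n\times n\times k}$. Gradient descent on $\frac14|\oA(\tU*\tU^\top)-\bm y|^2$ over $\tU\in\R^{n\times R\times k}$ reads
\begin{equation}\label{eq:gd}
\tU_{t+1}=\tU_t+\mu\,(\oA^*\oA)\big(\tX*\tX^\top-\tU_t*\tU_t^\top\big)*\tU_t .
\end{equation}
The entries of $\tU_0$ are i.i.d.\ $\mathcal N(0,\alpha^2/R)$ and independent of $\oA$.

We call $\oA$ \emph{Gaussian} if the $\tA_i$ are the symmetric parts of independent tensors with i.i.d.\ $\mathcal N(0,1/m)$ entries. It satisfies $\mathrm{RIP}(s,\delta)$ if $\big||\oA(\tT)|^2-\|\tT\|_F^2\big|\le\delta\|\tT\|_F^2$ for all $\tT\in S^{n\times n\times k}$ of tubal rank at most $s$.

\paragraph{Results} Set $n_R=\min\{n,R\}$ and
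\[
\chi=\begin{cases}1,&R\ge n/2,\\ \sqrt{n/R},&R<n/2,\end{cases}\qquad
L=\ln\frac{\|\tX\|}{\alpha\sqrt k},\qquad \Lambda=L\ln(e\kappa),\qquad
T=\Big\lceil\frac{6L}{\mu\,\smin(\tX)^2}\Big\rceil .
\]

\begin{thm}\label{thm:main}
There are absolute constants $c,\tilde c,C>0$ with the following property. Let $R\ge3r$, let $0<\mu\le c\Lambda^{-1}\|\tX\|^{-2}$, and let
\begin{equation}\label{eq:alpha}
0<\alpha\le \frac{c\,\|\tX\|}{\kappa^4\,k\,n_R}\,\chi^{-10\kappa^2}.
\end{equation}
Assume that either
\begin{enumerate}
\item[(a)] $\oA$ is Gaussian and $m\ge C\,(n+\ln(kT))\,rk\,\Lambda^2$, or
\item[(b)] $\oA$ satisfies $\mathrm{RIP}\big(2r,\,c\Lambda^{-1}(rk)^{-1/2}\big)$.
\end{enumerate}
Then, with probability at least $1-Cke^{-\tilde cR}-Ce^{-n}$,
\[
\big\|\tU_T*\tU_T^\top-\tX*\tX^\top\big\|_F\le C\,\frac{nk}{\sqrt r}\,\alpha^2 .
\]
If $r<n$, then on the same event the left side is at least $\tilde c\sqrt k\,\chi^{-2}\alpha^2$.
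\end{thm}

To reach an error $\epsilon\|\tX\|^2$ with $\epsilon\le1/2$, take the largest $\alpha$ and $\mu$ for which the theorem guarantees it. If $R\ge n/2$, then $L\lesssim\ln(nk\kappa/\epsilon)$, so $m\approx nrk$ and $T\approx\kappa^2$ up to powers of this logarithm. If $R<n/2$, then $L$ acquires an additional term of order $\kappa^2\ln(n/R)$, and $m\approx\kappa^4nrk$.

The hypotheses of Theorem \ref{thm:main} on $\oA$ and $\mu$ tighten logarithmically as $\alpha\to0$. The next theorem covers all small $\alpha$ for a fixed operator and step size, as \cite{KVIK,LGW} do.

\begin{thm}\label{thm:rip}
For every $\eta\in(0,\frac12]$ there is $c_\eta>0$ with the following property. Let $R\ge3r$ and $0<\mu\le c_\eta\kappa^{-2}\|\tX\|^{-2}$, let \eqref{eq:alpha} hold with $c=c_\eta$, and let $\oA$ satisfy $\mathrm{RIP}\big(2r,\,c_\eta\kappa^{-2}(rk)^{-1/2}\big)$. Then, with probability at least $1-Cke^{-\tilde cR}$,
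\[
\big\|\tU_T*\tU_T^\top-\tX*\tX^\top\big\|_F\le C\,\frac{nk}{\sqrt r}\,\alpha^2\Big(\frac{\|\tX\|}{\alpha\sqrt k}\Big)^{\eta}.
\]
\end{thm}

Compared with \cite{LGW}, both the RIP constant and the step size gain a factor $\kappa^2$.

\section{Proof Outline}\label{sec:out}

Let $M$ and $Z_t$ denote the block-circulant matrices of $\tX*\tX^\top$ and $\tU_t*\tU_t^\top$, normalized so that $\|M\|=1$. The measurements enter \eqref{eq:gd} only through the perturbation $N_t=(\oA^*\oA-I)(M-Z_t)$. We write the iteration exactly as a Riccati recursion with small multiplicative perturbations, and follow it through three stages.

\textit{(I) The spectral stage.} If $R<n/2$, the part of $\tU_0$ outside the column space of $\tX$ is about $\chi$ times larger than the part inside. The first iterations act as a power method and remove this imbalance. If $R\ge n/2$, this stage is empty.

\textit{(II) The incremental stage.} At time $t$, the eigenvalues of $M$ above a threshold of order $L/(\mu t)$ have been learned. The others are still growing, so a bound that multiplies one-step Lipschitz constants loses a power of $1/\alpha$. We instead compute the effect on $Z_t$ of a perturbation at an earlier time $j$. It is a product of two factors. One grows at most at the threshold rate, and the other decays at least at that rate. The two rates cancel, and the total amplification is only of order $\Lambda$.

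\textit{(III) The convergence stage.} Once all components have emerged, the loss decreases geometrically down to a floor set by the unused directions. These have remained of size $\alpha^2$.

\paragraph{Additional challenges at near-optimal sample size}
The RIP gives only $\|N_t\|\lesssim\delta\sqrt{rk}\,\|M-Z_t\|$ in general, which is the source of the quadratic bounds. Following \cite{SZ}, we compare $Z_t$ with a virtual sequence $Z_t^w$ that does not see the measurements in one test direction $w$. Two difficulties arise.
\begin{itemize}
\item The two sequences must stay close in a Frobenius-type norm while they pass the saddle points. The stability estimate of stage (II) holds in such a norm, and it needs no gaps between the nonzero eigenvalues of $M$.
\item For $R\ll n$, a direct comparison of two sequences started at the same point loses a factor $\chi$. We start them at two slightly different rotations of one Gaussian tensor. The rotations are chosen so that the large part of the initialization does not feed into the signal during stage (I).
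\end{itemize}

\section{Conclusion and Outlook}\label{sec:con}

For wide factorizations, the implicit bias of gradient descent recovers a tensor of low tubal rank from a number of Gaussian measurements within logarithmic factors of its degrees of freedom. Three limitations remain. First, the sample bound in Theorem \ref{thm:main} contains $\ln^2(1/\alpha)$, whereas the bound of \cite{SZ} for spectral initialization has no logarithms. Second, for $R<n/2$ a factor $\kappa^4$ survives through \eqref{eq:alpha}. Third, we have not treated noisy measurements or the widths $r\le R<3r$.

\appendix

\section{Outline of Appendices}

Appendix \ref{app:not} sets up the notation for the proofs. Appendix \ref{app:sig} introduces the Riccati recursion and splits its solution into signal and noise. Appendices \ref{app:spec}, \ref{app:inc} and \ref{app:conv} treat the three stages, and Appendix \ref{app:main} proves both theorems. The facts we need about the RIP and about Gaussian tensors are collected in Appendices \ref{app:rip} and \ref{app:rand}.

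\section{Additional Notation}\label{app:not}

By rescaling we assume $\|\tX\|=1$. From now on every tensor is replaced by its block-circulant matrix, which multiplies Frobenius norms by $\sqrt k$. Let $\mathbb B$ be the algebra of real block-circulant $nk\times nk$ matrices and $\mathbb S$ its symmetric part. The operator $H=\oA^*\oA$ is self-adjoint on $\mathbb S$. With $M=XX^\top$, $Z_t=U_tU_t^\top$, $E_t=M-Z_t$ and $N_t=(H-I)E_t$, the iteration is
\[
U_{t+1}=\big(I+\mu(E_t+N_t)\big)U_t .
\]
Let $\Pi\in\mathbb B$ be the orthogonal projector onto the range of $M$. For any projector $P$ we write $P^\perp=I-P$. The nonzero eigenvalues of $M$ lie in $[\lambda,1]$, where $\lambda=\kappa^{-2}$.

\paragraph{Norms.} For $W\in\mathbb B$, let $\nr W$ be the maximum of $\ip{W,W'}$ over all $W'\in\mathbb B$ of tubal rank at most $r$ with $\|W'\|_F\le1$. It is the $\ell_2$ norm of the list formed by the $r$ largest singular values of every Fourier slice. Its dual norm $\na W$ is the minimum of $\sum_i\|W_i\|_F$ over all decompositions $W=\sum_iW_i$ into terms of tubal rank at most $r$. We have
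\[
\|W\|\le\nr W\le\|W\|_F\le\na W .
\]
Each of these norms is invariant under transposition, and multiplying $W$ on either side by $A\in\mathbb B$ increases it by a factor of at most $\|A\|$. Splitting the singular value decompositions of the slices gives, for integers $q\ge1$,
\begin{equation}\label{eq:lowrank}
\na W\le q\nr W\le q\sqrt{rk}\,\|W\|\qquad\text{if $W$ has tubal rank at most $qr$.}
\end{equation}
A statement about $\nb\cdot$ is asserted for both $\|\cdot\|$ and $\nr\cdot$.

\paragraph{Parameters.} Put $a=\alpha\sqrt k$, so that $L=\ln(1/a)$. Throughout we assume
\begin{equation}\label{eq:standing}
a\le \frac{c\,\lambda^2}{n_R\sqrt k}\,\chi^{-10\kappa^2},\qquad \mu\le c,
\end{equation}
with $c$ sufficiently small. This holds under the hypotheses of either theorem. Define
\[
\tau=a^2\chi^2n_R\sqrt{k/r},\qquad e_t=\min\{1,L/(\mu t)\},\qquad e_0=1.
\]
Then $a^2\sqrt{rk}\le\tau\le\min\{a\lambda,\ a^2n\sqrt{k/r}\}$, and $e_t\ge\lambda/7$ for $t\le T$.

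The spectral stage has length $t_0=\lfloor\ln\chi/\ln(1+\mu\lambda/8)\rfloor$. Since $L\ge10\kappa^2\ln\chi$,
\begin{equation}\label{eq:t0}
\mu t_0\le(8\kappa^2+\mu)\ln\chi\le0.9L .
\end{equation}
If $\chi=1$, then $t_0=0$. Otherwise $\chi>\sqrt2$, so $t_0\ge2$ and $1/\lambda\le L$. Finally, let
\begin{gather*}
\omega_j=(1+\mu\lambda/8)^{\min\{j,t_0\}},\qquad J_j=\Pi+\frac{\omega_j}{\omega_{t_0}}\Pi^\perp,\\
D=I+\mu M,\qquad D_j=J_{j+1}DJ_j^{-1},\qquad F=2\mu I+\mu^2M .
\end{gather*}
Note that $\chi/2\le\omega_{t_0}\le\chi$ and $I+MF=D^2$. Also $D_j=D+\frac{\mu\lambda}8\Pi^\perp$ for $j<t_0$, and $D_j=D$ for $j\ge t_0$.

\section{Riccati Form and Signal Decomposition}\label{app:sig}

Given perturbations $\Xi_j\in\mathbb B$, consider the recursion
\begin{equation}\label{eq:ric}
\wZ_{j+1}=A_j\,\wZ_j(I+F\wZ_j)^{-1}A_j^\top,\qquad A_j=(I+\Xi_j)D_j .
\end{equation}
We always assume that $\wZ_0\in\mathbb S$ has tubal rank at most $n_R$ and that
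\begin{equation}\label{eq:init}
0\preceq\wZ_0\preceq K_0a^2I,\qquad \Pi\wZ_0\Pi\succeq K_0^{-1}a^2\Pi,
\end{equation}
where $K_0\ge1$ is the absolute constant from Lemma \ref{lem:init}. For positive semidefinite $Z$ and $F$, the matrix $Z(I+FZ)^{-1}$ lies between $0$ and $Z$, increases with $Z$ and decreases with $F$. Indeed, it equals $(Z^{-1}+F)^{-1}$ for invertible $Z$.

The first lemma says that a gradient step is a step of \eqref{eq:ric}.

\begin{lem}\label{lem:disc}
For $Z,N\in\mathbb S$ with $0\preceq Z\preceq3I$ and $\|N\|\le1$, put $G=M-Z+N$ and
\[
\Xi(Z,N)=(I+\mu G)(I+ZF)^{1/2}D^{-1}-I,
\]
where the root is given by its power series. With $A=(I+\Xi(Z,N))D$,
\begin{equation}\label{eq:step}
(I+\mu G)Z(I+\mu G)=AZ(I+FZ)^{-1}A^\top .
\end{equation}
This matrix has norm at most $3$ if $\|\Xi(Z,N)\|\le\mu$. Moreover, $\Xi(M,0)=0$ and
\[
\nb{\Xi(Z,N)-\Xi(Z',N')}\lesssim\mu\nb{N-N'}+\mu^2\nb{Z-Z'} .
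\]
\end{lem}
\begin{proof}
The identity follows from $(I+ZF)^{1/2}Z=Z(I+FZ)^{1/2}$. If $\|\Xi(Z,N)\|\le\mu$, then $F\succeq2\mu I$ bounds the norm by $3(1+\mu)^4/(1+6\mu)\le3$. Next, $\Xi(M,0)=0$ because $I+MF=D^2$. Expanding the root gives
\[
(I+\mu G)(I+ZF)^{1/2}=D+\mu N+\mu^2\mathcal R(Z,N),
\]
since the terms $\pm\mu Z$ cancel. The remainder $\mathcal R$ is a geometrically convergent series of products of $M$, $Z$ and $N$. Replacing one factor at a time shows that it is Lipschitz in $\nb\cdot$ with an absolute constant.
\end{proof}

The next lemma splits $\wZ_t$ into a signal term $\wZ_tP_t$ and a noise term $\wZ_tP_t^\perp$.

\begin{lem}\label{lem:sig}
There is an absolute constant $\eps_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:window}
\sum_{i\le j<i'}\|\Xi_j\|\le\eps_0\big(1+\mu\lambda(i'-i)\big)\qquad\text{for all }0\le i<i'\le t .
\end{equation}
Put $\zeta=\exp(6\sum_{j<t}\|\Xi_j\|)$, and let $P_t$ be the spectral projector of $\wZ_t$ for the eigenvalues above $b=K_0a^2\chi^2\zeta$.
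\begin{enumerate}
\item[(i)] $P_t$ has tubal rank at most $r$, and $\na{\wZ_tP_t^\perp}\lesssim\zeta\tau$.
\item[(ii)] If $t\ge2L/(\mu\lambda)$ and $\zeta\le a^{-1/2}$, then $\wZ_t\succeq\frac34\lambda P_t$ and $\Pi P_t\Pi\succeq0.9\,\Pi$.
\end{enumerate}
\end{lem}
\begin{proof}
Call $q(x)=|\Pi^\perp x|/|\Pi x|$ the slope of a vector $x\ne0$. If $q(x)\le2K_0$, then
\begin{equation}\label{eq:slope}
q(A_jx)\le(1-\tfrac{\mu\lambda}2)q(x)+C\|\Xi_j\|,\qquad |\Pi A_jx|\ge(1+\mu\lambda)(1-C\|\Xi_j\|)|\Pi x| .
\end{equation}
Splitting the sum into windows of length $\lceil1/(\mu\lambda)\rceil$, we get $\sum_{l<j}e^{-\mu\lambda(j-1-l)/2}\|\Xi_l\|\lesssim\eps_0$ from \eqref{eq:window}. By induction, every solution of $x_{j+1}=A_jx_j$ with $q(x_i)\le K_0$ therefore satisfies
\begin{equation}\label{eq:cone}
q(x_j)\le K_0e^{-\mu\lambda(j-i)/2}+C\eps_0\le 2K_0\qquad(i\le j\le t).
\end{equation}

(i) Let $\Psi=A_{t-1}\cdots A_0$, and let $Q\in\mathbb B$ be the orthogonal projector onto $\ker(\Pi\Psi)$. A solution starting at a nonzero vector of this kernel has $q(x_j)>1$ for all $j\le t$, by \eqref{eq:cone}. Hence $|\Pi^\perp x_{j+1}|\le(\omega_{j+1}/\omega_j+3\|\Xi_j\|)|\Pi^\perp x_j|$, which gives $\|\Psi Q\|^2\le\chi^2\zeta$. It follows that
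\[
\wZ_t\preceq\Psi\wZ_0\Psi^\top\preceq K_0a^2\,\Psi Q^\perp\Psi^\top+bI .
\]
In each Fourier slice, the rank of $Q^\perp$ is at most that of $\Pi$. By Weyl's inequality, the same holds for $P_t$. The recursion does not increase the tubal rank, so \eqref{eq:lowrank} gives $\na{\wZ_tP_t^\perp}\le\lceil n_R/r\rceil\sqrt{rk}\,b\lesssim\zeta\tau$.

(ii) Let $B_0=\wZ_0\Pi(\Pi\wZ_0\Pi)^+$ and $B_{j+1}=A_jB_j(\Pi A_jB_j)^+$, where $+$ denotes the pseudoinverse. By \eqref{eq:init}, $\|B_0\|\le K_0$. By \eqref{eq:slope} and \eqref{eq:cone}, we have $\Pi B_j=\Pi$, $B_j\Pi=B_j$ and
\[
\|B_j-\Pi\|\le K_0e^{-\mu\lambda j/2}+C\eps_0,\qquad\text{so}\qquad \|B_j\|^2\le1.01+Ce^{-\mu\lambda j}.
\]
We claim that $\wZ_j\succeq s_jB_jB_j^\top$, where
\[
s_0=\frac{a^2}{K_0},\qquad \frac1{s_{j+1}}=\frac{1/s_j+2.1\mu\|B_j\|^2}{(1+\mu\lambda)^2(1-C\|\Xi_j\|)^2}.
\]
For $j=0$ this follows from the Schur complement inequality $\wZ_0\succeq B_0(\Pi\wZ_0\Pi)B_0^\top$. If it holds for $j$, then monotonicity and $F\preceq2.1\mu I$ give
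\[
\wZ_j(I+F\wZ_j)^{-1}\succeq\frac{B_jB_j^\top}{1/s_j+2.1\mu\|B_j\|^2}.
\]
Now $A_jB_j=B_{j+1}(\Pi A_jB_j)$ and \eqref{eq:slope} give the claim for $j+1$.

By \eqref{eq:window}, the product of the denominators in the recursion for $1/s$ over the steps $j,\dots,t-1$ is at least $e^{1.9\mu\lambda(t-j)}/1.01$. For $\mu\lambda t\ge2L$ we obtain
\[
\frac1{s_t}\le Ca^{1.8}+2.13\,\mu\sum_{j<t}e^{-1.9\mu\lambda(t-j)}\big(1.01+Ce^{-\mu\lambda j}\big)\le\frac4{3\lambda}.
\]
Thus at least $\operatorname{rank}\Pi$ eigenvalues of $\wZ_t$ are $\ge\frac34\lambda$. Since $b\lesssim\sqrt a\,\lambda$ and $\operatorname{rank}P_t\le\operatorname{rank}\Pi$, these are exactly the eigenvalues selected by $P_t$. Finally, $\|P_t^\perp B_t\|^2\le b/s_t\lesssim\sqrt a$ and $\|B_t-\Pi\|\lesssim a+\eps_0$, so $\|P_t^\perp\Pi\|^2\le0.1$.
\end{proof}

\section{Analysis of the Spectral Stage}\label{app:spec}

We now express the first $t_0$ gradient steps in the form \eqref{eq:ric}, starting from a matrix $\wZ_0$ that does not involve the measurement operator. The block triangularization in the proof is classical \cite{Ste}.

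A map $f$ from $\{N\in\mathbb S:\|N\|\le\lambda/100\}$ to $\mathbb B$ is called \emph{$K$-regular} if $f(0)=0$ and $\nb{f(N)-f(N')}\lesssim K\nb{N-N'}$.

\begin{lem}\label{lem:spec}
Let $\chi>1$. There are orthogonal matrices $O(N)\in\mathbb B$, continuous in $N$, and maps $\Xi_j^{\rm lin}$ for $0\le j<t_0$, with the following properties.
\begin{enumerate}
\item[(i)] $\Xi_j^{\rm lin}$ is $\lambda^{-1}$-regular for $j\in\{0,t_0-1\}$ and $\mu$-regular for all other $j$.
\item[(ii)] Let $H'$ be a linear operator on $\mathbb S$ with $\nr{(H'-I)W}\le\na W$ for all $W$, and suppose that $N=(H'-I)M$ has norm at most $\lambda/100$. Run the iteration with $H'$ in place of $H$ from $U_0=O(N)\Omega$, where $\Omega$ is block-circulant of size $nk\times Rk$ and $\|\Omega\|\lesssim a\chi$. Then $\|Z_{t_0}\|\le1$. Moreover, $Z_{t_0}=\wZ_{t_0}$ for the solution of \eqref{eq:ric} with $\wZ_0=J_0\Omega\Omega^\top J_0$ and some $\Xi_j$ that satisfy
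\[
\nr{\Xi_j-\Xi_j^{\rm lin}(N)}\lesssim\mu\lambda a^{1/20}\qquad(j<t_0).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Consider the equation
\[
Y=-M^+(\Pi-Y)N(\Pi^\perp+Y)
\]
on the set of $Y=\Pi Y\Pi^\perp\in\mathbb B$ with $\|Y\|\le1$. The right side has norm at most $4\|N\|/\lambda\le0.04$, and the same number bounds its Lipschitz constant in $Y$ for $\nb\cdot$. So there is a unique solution $Y(N)$. Subtracting the equations for $N$ and $N'$ shows that $Y$ is $\lambda^{-1}$-regular.

Put $S=I+Y$. Since $Y^2=0$ and $YM=0$, we have $S^{-1}=I-Y$ and
\[
S^{-1}(M+N)S=M+N^\flat,\qquad N^\flat=S^{-1}NS-\Pi S^{-1}NS\,\Pi^\perp .
\]
The map $N^\flat$ is $1$-regular, because $\|N\|/\lambda\le1$. Define the orthogonal matrix
\[
O(N)=(I+Y-Y^\top)(I+YY^\top+Y^\top Y)^{-1/2}.
\]
By the power series of the root, $S^{-1}O-I$ is $\lambda^{-1}$-regular. The root commutes with $\Pi$, and $(\Pi-Y)(I+Y-Y^\top)=\Pi+YY^\top$. Hence $\Pi S^{-1}O\,\Pi^\perp=0$.

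If $\Pi W\Pi^\perp=0$, then $J_jWJ_j^{-1}=W-(1-\omega_j/\omega_{t_0})\Pi^\perp W\Pi$, so
\begin{equation}\label{eq:tri}
\nb{J_jWJ_j^{-1}}\le2\nb W .
\end{equation}
This applies to $N^\flat D^{-1}$, to $S^{-1}O-I$, and to differences of such matrices.

Let $V_0=J_0O^\top$, let $V_j=J_jS^{-1}$ for $0<j<t_0$, and let $V_{t_0}=I$. Define $\Xi_j^{\rm lin}$ by
\begin{align*}
(I+\Xi_j^{\rm lin})D_j&=V_{j+1}\big(I+\mu(M+N)\big)V_j^{-1}\\
&=\big[V_{j+1}SJ_{j+1}^{-1}\big]\big(I+\mu J_{j+1}N^\flat D^{-1}J_{j+1}^{-1}\big)D_j\big[J_jS^{-1}V_j^{-1}\big].
\end{align*}
The first square bracket equals $S$ for $j=t_0-1$ and $I$ otherwise. The second equals $J_0S^{-1}OJ_0^{-1}$ for $j=0$ and $I$ otherwise. With \eqref{eq:tri}, this proves (i).

(ii) The iteration is $U_{j+1}=(I+\mu(M+N-H'Z_j))U_j$, and $\nr{H'Z_j}\le2\na{Z_j}$. By \eqref{eq:lowrank}, $\na{Z_0}\lesssim\tau$. Let $j\le t_0$, and suppose that $\|N-H'Z_i\|\le\lambda/64$ for all $i<j$. Then \eqref{eq:t0} and \eqref{eq:standing} give
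\begin{equation}\label{eq:tiny}
\chi\na{Z_j}\lesssim\chi\tau\, e^{2\mu t_0(1+\lambda/64)}\le a^2n_R\sqrt k\,\chi^{16\kappa^2+7/2}\le\lambda a^{1/20}.
\end{equation}
In particular $\|N-H'Z_j\|\le\lambda/64$. By induction, \eqref{eq:tiny} holds for all $j\le t_0$.

Set $\wZ_j=V_jZ_jV_j^\top$ and $\Phi_j=V_{j+1}(I+\mu(M+N-H'Z_j))V_j^{-1}$, so that $\wZ_{j+1}=\Phi_j\wZ_j\Phi_j^\top$. As in \eqref{eq:step}, this is \eqref{eq:ric} with $A_j=\Phi_j(I+\wZ_jF)^{1/2}$. Since $\|V_j\|\le2$ and $\|V_j^{-1}\|\le2\chi$,
\[
\nr{A_j-(I+\Xi_j^{\rm lin})D_j}\lesssim\mu\chi\na{Z_j},
\]
and \eqref{eq:tiny} completes the proof.
\end{proof}

We put $O(N)=I$ if $\chi=1$ or $\|N\|>\lambda/100$. For $\chi=1$ we have $J_0=I$ and $t_0=0$, so the conclusions of (ii) hold without any condition on $N$.

\section{Analysis of the Incremental Stage}\label{app:inc}

This appendix contains the main estimate. We pass from the Riccati recursion to its linear state--costate system, and use that a dichotomy persists under summable perturbations (compare \cite{Cop}). The rate of the dichotomy is chosen separately for each final time $t$. Write $\wZ_t(\Xi)$ for the solution of \eqref{eq:ric} with a fixed $\wZ_0$.

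\begin{lem}\label{lem:stab}
After decreasing the absolute constant $\eps_0$, the following holds for all $t\le T$. We have $\|\wZ_t(0)-M\|\lesssim e_t$. If $\sum_{j<t}\|\Xi_j\|\le\eps_0$ and $\sum_{j<t}\|\Xi'_j\|\le\eps_0$, then
\[
\nb{\wZ_t(\Xi)-\wZ_t(\Xi')}\lesssim\sum_{j<t}\Big(e_t+\frac1{1+\mu(t-j)}\Big)\nb{\Xi_j-\Xi_j'} .
\]
\end{lem}
\begin{proof}
The case $t=0$ is clear, so let $t\ge1$.

\emph{Step 1: the derivative.} Define matrices in $\mathbb B$ by $\bm p_t=I$, $\bm p_j=(I+F\wZ_j)^{-1}A_j^\top\bm p_{j+1}$ and $\bm x_j=\wZ_j\bm p_j$. Then
\begin{equation}\label{eq:ham}
\bm x_{j+1}=A_j\bm x_j,\qquad \bm p_j=A_j^\top\bm p_{j+1}-F\bm x_j .
\end{equation}
The differential of $Z(I+FZ)^{-1}$ is $(I+ZF)^{-1}\,\mathrm dZ\,(I+FZ)^{-1}$. Differentiating \eqref{eq:ric} thus gives
\[
\bm p_{j+1}^\top\,\mathrm d\wZ_{j+1}\,\bm p_{j+1}=\bm p_j^\top\,\mathrm d\wZ_j\,\bm p_j+W_j+W_j^\top,\qquad W_j=\bm p_{j+1}^\top\,\mathrm d\Xi_j\,D_j\bm x_j .
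\]
Summing over $j$ yields $\mathrm d\wZ_t=\sum_{j<t}(W_j+W_j^\top)$. The admissible sequences $\Xi$ form a convex set. So the Lipschitz bound follows once we show that
\begin{equation}\label{eq:goal}
\|\bm p_{j+1}\|\,\|\bm x_j\|\lesssim e_t+\frac1{1+\mu(t-j)} .
\end{equation}

\emph{Step 2: the threshold.} If $a^2(1+\mu)^{2t}\le1$, put $\gamma=1$. Otherwise choose $\gamma\in[\lambda/8,1]$ with $a^2(1+\mu\gamma)^{2t}=\gamma$. Such a $\gamma$ exists by continuity, because $a^2(1+\mu\lambda/8)^{2T}\le2\sqrt a\le\lambda/8$. Let
\[
\theta=1+\mu\gamma,\qquad h_j=\gamma+\frac1{1+\mu(t-j)} .
\]
The sequence $h_j$ is increasing. In both cases $a^2\theta^{2t}\le\gamma\le1$, which implies $\gamma\le2e_t$.

Work in an orthonormal eigenbasis of $M$, in which $D_j$ and $F$ are diagonal. Call a coordinate with eigenvalue $\sigma$ \emph{slow} if $\sigma\le\gamma$ and \emph{fast} otherwise. Put
\[
D_{i,j}=D_{i-1}\cdots D_j,\qquad \Gamma_j=\sum_{j\le i<t}FD_{i,j}^2,
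\]
so that $\Gamma_t=0$ and $\Gamma_j=F+D_j^2\Gamma_{j+1}$. On the slow coordinates, which include $\ker M$,
\begin{equation}\label{eq:slow}
1\le D_j\le\theta,\qquad \Gamma_j\le3\,\theta^{2(t-j)}\min\{\mu(t-j),1/\gamma\}\lesssim\theta^{2(t-j)}/h_j .
\end{equation}
On a fast coordinate, $D_j$ equals $d=1+\mu\sigma>\theta$, and $\Gamma_j=d^{2(t-j)}\beta_j$ with $\beta_j=(1-d^{-2(t-j)})/\sigma$. From $\beta_j\le\min\{1/\sigma,2\mu(t-j)\}$ and $\theta/d\le e^{-\mu(\sigma-\gamma)/2}$ we get
\begin{equation}\label{eq:fast}
\sigma\beta_j\le1,\qquad \beta_j\lesssim1/h_j,\qquad \sigma(\theta/d)^l\lesssim\gamma+\frac1{1+\mu l}\quad(l\ge0).
\end{equation}
If fast coordinates exist, then $\gamma<1$, so $\theta^{2t}=\gamma/a^2\ge e^2$ and $\mu\gamma t\ge1$. In that case
\begin{equation}\label{eq:fast0}
h_0\le2\gamma=2a^2\theta^{2t},\qquad \beta_0\ge1/(2\sigma).
\end{equation}

Now consider the following system for vectors, with $0\le j<t$:
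\begin{equation}\label{eq:bvp}
x_{j+1}=D_jx_j+f_{j+1},\qquad p_j=D_j(p_{j+1}+g_{j+1})-Fx_j,\qquad x_0=\wZ_0p_0,\qquad p_t=v .
\end{equation}
Write $\hat x_j=\theta^{t-j}x_j$, $\hat f_j=\theta^{t-j}f_j$, $\hat p_j=\theta^{j-t}p_j$ and $\hat g_j=\theta^{j-t}g_j$. In Steps 3 and 4 we show that \eqref{eq:bvp} has a unique solution, and that
\begin{equation}\label{eq:green}
\max_j\Big(\frac{|\hat x_j|}{h_j}+|\hat p_j|\Big)\lesssim|v|+\sum_{i=1}^t\Big(\frac{|\hat f_i|}{h_i}+|\hat g_i|\Big).
\end{equation}
Apart from the value of $p_t$, the vector $v$ acts as a source $g_t$. By linearity, we may therefore take $v=0$ and a single source $(f,g)$ at one time $i$, normalized by $|\hat f|/h_i+|\hat g|\le1$.

\emph{Step 3: a particular solution.} We first ignore the condition $x_0=\wZ_0p_0$. All operators in this step are diagonal, so bounds on their entries give bounds on Euclidean norms. On the slow coordinates take
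\[
x_j=0,\quad p_j=D_{i,j}(g-\Gamma_if)\quad(j<i),\qquad\quad x_j=D_{j,i}f,\quad p_j=-\Gamma_jx_j\quad(j\ge i).
\]
By \eqref{eq:slow} and the monotonicity of $h$, we have $|\hat x_j|\le h_j$ and $|\hat p_j|\lesssim1$. On a fast coordinate take
\begin{align*}
p_j&=d^{j-i}\big(d^{-2(t-i)}g-\beta_if\big),& x_j&=\sigma p_j&&(j<i),\\
p_j&=-d^{i-j}\beta_j(f+\sigma g),& x_j&=d^{i+j-2t}(f+\sigma g)&&(j\ge i).
\end{align*}
These satisfy both recursions and $p_t=0$, because $F\sigma=d^2-1$. They obey
\begin{align*}
|\hat p_j|&\le\beta_i|\hat f|+|\hat g|,&|\hat x_j|&\le\sigma(\theta/d)^{i-j}\beta_i|\hat f|+\sigma(\theta/d)^{t-j}|\hat g|&&(j<i),\\
|\hat p_j|&\le\beta_j|\hat f|+|\hat g|,&|\hat x_j|&\le|\hat f|+\sigma(\theta/d)^{t-j}|\hat g|&&(j\ge i).
\end{align*}
For $j<i$ we have $\sigma(\theta/d)^{i-j}\beta_i\lesssim h_j/h_i$. If $i-j\ge(t-j)/2$, this follows from the last two bounds in \eqref{eq:fast}. Otherwise $h_i\le2h_j$, and it follows from $\sigma\beta_i\le1$. The remaining terms are covered directly by \eqref{eq:fast}. So $|\hat x_j|\lesssim h_j$ and $|\hat p_j|\lesssim1$ on the fast coordinates as well.

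\emph{Step 4: the condition at time zero.} Let $u=\wZ_0p_0-x_0$ be the mismatch of the particular solution. Its $x_0$ is supported on the fast coordinates, so \eqref{eq:init} and \eqref{eq:fast0} give $|u|\lesssim a^2\theta^t$. The source-free solutions of the recursions with $p_t=0$ are exactly
\[
x_j=D_{j,0}\,\xi,\qquad p_j=-\Gamma_jx_j .
\]
Adding one of them removes the mismatch if and only if $\xi+\wZ_0z=u$, where $z=\Gamma_0\xi$. The matrix $I+\wZ_0\Gamma_0$ is invertible, since $\wZ_0$ and $\Gamma_0$ are positive semidefinite. This proves existence and uniqueness for \eqref{eq:bvp}.

By \eqref{eq:slow}, $\|\Gamma_0\Pi^\perp\|\lesssim\theta^{2t}/\gamma\le a^{-2}$, so $a^2|\Pi^\perp z|^2\lesssim\ip{z,\xi}$. By \eqref{eq:init},
\[
a|\Pi z|\lesssim|\wZ_0^{1/2}\Pi z|\lesssim|\wZ_0^{1/2}z|+a|\Pi^\perp z| .
\]
Together these give $a^2|z|^2\lesssim\ip{z,\xi}+\ip{z,\wZ_0z}=\ip{z,u}$. Hence
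\[
|z|\lesssim\theta^t,\qquad|\xi|=|u-\wZ_0z|\lesssim a^2\theta^t\le\gamma\theta^{-t}.
\]
On the slow coordinates, the added solution therefore has $|\hat x_j|\lesssim\gamma$ and $|\hat p_j|\lesssim|\hat x_j|/h_j\lesssim1$. On a fast coordinate it is
\[
\hat x_j=\beta_0^{-1}(\theta/d)^{2t-j}\,\theta^{-t}z,\qquad \hat p_j=-(\beta_j/\beta_0)(\theta/d)^j\,\theta^{-t}z .
\]
By \eqref{eq:fast}, \eqref{eq:fast0} and $\beta_j\le\beta_0$, we again have $|\hat x_j|\lesssim\gamma$ and $|\hat p_j|\lesssim1$. This proves \eqref{eq:green}.

\emph{Step 5: conclusion.} Let $v$ be a unit vector. By \eqref{eq:ham}, the vectors $x_j=\bm x_jv$ and $p_j=\bm p_jv$ solve \eqref{eq:bvp} with $f_{j+1}=\Xi_jD_jx_j$ and $g_{j+1}=\Xi_j^\top p_{j+1}$. If $\mathfrak n$ denotes the left side of \eqref{eq:green}, we obtain $\mathfrak n\lesssim1+\eps_0\mathfrak n$, and so $\mathfrak n\lesssim1$ for small $\eps_0$. Thus $\|\bm x_j\|\lesssim h_j\theta^{j-t}$ and $\|\bm p_j\|\lesssim\theta^{t-j}$. Since $\gamma\le2e_t$, this proves \eqref{eq:goal}.

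For $\Xi=0$ the only source is $g=v$ at time $t$. The particular solution has $x_t=Mv$ on the fast coordinates and $x_t=0$ on the slow ones, where $M\le\gamma$. The solution added in Step 4 has $|x_t|\lesssim\gamma$. Their sum is $\wZ_t(0)v$, so $\|\wZ_t(0)-M\|\lesssim\gamma\lesssim e_t$.
\end{proof}

\begin{lem}\label{lem:sum}
For $t\le T$,
\[
\sum_{j<t}\mu e_j\lesssim\Lambda,\qquad \sum_{j<t}\Big(e_t+\frac1{1+\mu(t-j)}\Big)\mu e_j\lesssim\Lambda e_t .
\]
If $j<t_0\le t$, then $(1+\mu(t-j))^{-1}\lesssim e_t$.
\end{lem}
\begin{proof}
Since $\mu T\le7\kappa^2L$, the first sum is at most $\mu+L+L\ln(7\kappa^2)\lesssim\Lambda$. If $j<t/2$, then $(1+\mu(t-j))^{-1}\lesssim e_t$, so the first bound controls these terms of the second sum. If $j\ge t/2$, then $e_j\le2e_t$, and $\sum_{j<t}\mu/(1+\mu(t-j))\le\ln(1+\mu T)\lesssim\Lambda$. The last claim is trivial for $\mu t\le L$. For $\mu t>L$, \eqref{eq:t0} gives $t-j\ge t/10$.
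\end{proof}

\section{Analysis of the Convergence Stage}\label{app:conv}

The last stage is a gradient-dominance argument of a standard kind. We track the loss rather than the error, which keeps $\kappa$ out of the hypotheses. Let $T_1=\lceil2L/(\mu\lambda)\rceil$, and note that $T_1\ge t_0$.

\begin{lem}\label{lem:conv}
Let $\oA$ satisfy $\mathrm{RIP}(2r,\delta)$ with $\delta$ below a small absolute constant, and let $\tau\le\tau'\le\lambda$. Suppose that for each $T_1\le t\le T$ we have $\|Z_t\|\le3$ and $\|N_t\|\le1$, and that $Z_t$ has a spectral projector $P_t$ of tubal rank at most $r$ with
\[
Z_t\succeq\tfrac34\lambda P_t,\qquad\Pi P_t\Pi\succeq0.9\,\Pi,\qquad\na{Z_tP_t^\perp}\le\tau' .
\]
Then $\|E_T\|_F\lesssim\tau'$.
\end{lem}
\begin{proof}
Let $\varphi_t=\ip{E_t,HE_t}$. Fix $t$, drop the index, and put $G=HE=E+N$ and $g=\operatorname{tr}(GZG)$. The matrix $M-ZP$ has tubal rank at most $2r$, so $\na E\le2\|E\|_F+3\tau'$. Lemma \ref{lem:rip} gives
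\begin{equation}\label{eq:phi}
\big|\varphi_t-\|E\|_F^2\big|\lesssim\delta(\|E\|_F^2+\tau'^2),\qquad \|NP\|_F\le\nr N\lesssim\delta(\|E\|_F+\tau').
\end{equation}
In particular, $\|G\|\lesssim\min\{1,\|E\|_F+\tau'\}$.

The increment is $\Delta=Z_{t+1}-Z_t=\mu(GZ+ZG)+\mu^2GZG$. It satisfies $\ip{G,\Delta}\ge(2\mu-\mu^2\|G\|)g$ and
\[
\ip{\Delta,H\Delta}\lesssim\na\Delta^2\lesssim\mu^2\big(\|GZP\|_F+\|G\|\tau'\big)^2\lesssim\mu^2g+\mu^2\|G\|^2\tau'^2 .
\]
Therefore
\begin{equation}\label{eq:descent}
\varphi_{t+1}=\varphi_t-2\ip{G,\Delta}+\ip{\Delta,H\Delta}\le\varphi_t-3.9\,\mu g+C\mu^2\tau'^2(\|E\|_F^2+\tau'^2).
\end{equation}

Next we bound $g$ from below. Since $M=M\Pi$ and $P^\perp ZP=0$,
\[
0.9\,\|P^\perp M\|_F^2\le\|P^\perp MP\|_F^2=\|P^\perp EP\|_F^2\le\|EP\|_F^2 .
\]
Writing $E=PE+P^\perp M-P^\perp Z$, we get $\|E\|_F\le1.46\,\|EP\|_F+\tau'$. With \eqref{eq:phi}, this gives $\|GP\|_F\ge0.68\,\|E\|_F-\tau'$, and so
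\[
g\ge\tfrac34\lambda\|GP\|_F^2\ge0.3\,\lambda\|E\|_F^2-C\lambda\tau'^2 .
\]
Insert this in \eqref{eq:descent}, and use \eqref{eq:phi} and $\tau'^2\le\lambda$. The result is
\[
\varphi_{t+1}\le(1-\mu\lambda)\varphi_t+C\mu\lambda\tau'^2 .
\]
We have $\varphi_{T_1}\lesssim rk$ and $\mu\lambda(T-T_1)\ge4L-1$. Hence $\varphi_T\lesssim rk\,a^4+\tau'^2\lesssim\tau'^2$, and \eqref{eq:phi} finishes the proof.
\end{proof}

\section{Proof of the Main Results}\label{app:main}

Let $N_\circ=(H-I)M$ and $\Omega=O(N_\circ)^\top U_0$. Multiplication by an orthogonal element of $\mathbb B$ is an isometry of $\R^{n\times R\times k}$, and $O(N_\circ)$ depends only on $\oA$. So $\Omega$ has the law of $U_0$ and is independent of $\oA$. In both proofs we work on the event of Lemma \ref{lem:init}, on which $\|\Omega\|\lesssim a\chi$ and $\wZ_0=J_0\Omega\Omega^\top J_0$ satisfies \eqref{eq:init}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
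Let $\eps$ be a small absolute constant, to be fixed in Step 3, and put $\delta=\eps/\Lambda$. Implied constants below do not depend on $\eps$. The constants $c$ and $C$ of the theorem are chosen after $\eps$, so that $\mu\le\delta$ and $La^{1/20}\le\eps$. We treat case (a) first.

\emph{Step 1: virtual sequences.} Let $\mathcal W$ be the set from Lemma \ref{lem:net}. For $w\in\mathcal W$, let $\oP_wW=W-\ip{w,W}w$ and
\[
H_w=I+\oP_w(H-I)\oP_w,\qquad N_\circ^w=(H_w-I)M,\qquad U_0^w=O(N_\circ^w)\,\Omega .
\]
Run the iteration with $H_w$ from $U_0^w$, and denote the resulting quantities by $Z_t^w$, $E_t^w$ and $N_t^w=(H_w-I)E_t^w$. For the index $t=\circ$ we put $E_\circ=E_\circ^w=M$ and $e_\circ=1$.

We have $H=\mathsf G^*\mathsf G$, where $\mathsf G=\sqrt k\,\oA$ has i.i.d.\ $\mathcal N(0,1/m)$ entries in an orthonormal basis of $\mathbb S$. The matrix $E_t^w$ is a function of $(\mathsf G\oP_w,\Omega)$, and $\mathsf Gw$ is independent of this pair. Conditionally on the pair, $\ip{w,H\oP_wE_t^w}$ is thus a centered Gaussian variable with variance $|\mathsf G\oP_wE_t^w|^2/m$. Apply Lemma \ref{lem:grip} and a union bound over at most $k9^{2n}(T+2)$ pairs $(w,t)$. With probability at least $1-Ce^{-n}$, the operator $\oA$ satisfies $\mathrm{RIP}(2r,\delta)$ and
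\begin{equation}\label{eq:indep}
|\ip{w,H\oP_wE_t^w}|\le\frac{\delta}{\sqrt{rk}}\,|\mathsf G\oP_wE_t^w|\qquad\text{for all }w\in\mathcal W,\ t\in\{\circ,0,\dots,T\}.
\end{equation}
The rest of the proof is deterministic. Since $\nr w=\na w=1$, the map $\oP_w$ has norm at most $2$ for both $\nr\cdot$ and $\na\cdot$. By Lemma \ref{lem:rip}, it follows that $|\mathsf G\oP_wW|\lesssim\na W$ and $\nr{(H_w-I)W}\le8\delta\na W$.

\emph{Step 2: decoupling.} Suppose that for some index $t$ and all $w\in\mathcal W$,
\begin{equation}\label{eq:hyp}
\|E_t^w\|\lesssim e_t,\qquad\na{E_t^w}\lesssim\sqrt{rk}\,e_t,\qquad\na{E_t-E_t^w}\lesssim e_t .
\end{equation}
We claim that then, for all $w\in\mathcal W$,
\begin{equation}\label{eq:dec}
\nr{N_t-N_t^w}+\|N_t\|+\|N_t^w\|\lesssim\delta e_t .
\end{equation}
The definition of $H_w$ gives
\[
N_t-N_t^w=(H-I)(E_t-E_t^w)+\ip{w,H\oP_wE_t^w}\,w+\ip{w,E_t^w}\,(H-I)w .
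\]
Each term is $\lesssim\delta e_t$ in the norm $\nr\cdot$. For the first this follows from Lemma \ref{lem:rip}, and for the second from \eqref{eq:indep}. For the third we use $|\ip{w,E_t^w}|\le\sqrt2\|E_t^w\|$ and $\nr{(H-I)w}\le2\delta$. Moreover, $\ip{w,N_t^w}=0$, so
\[
\|N_t\|\le2\max_{w\in\mathcal W}|\ip{w,N_t-N_t^w}|\le2\max_{w\in\mathcal W}\nr{N_t-N_t^w}\lesssim\delta e_t .
\]
The triangle inequality now bounds $\|N_t^w\|$, which proves \eqref{eq:dec}.

\emph{Step 3: induction.} The bounds \eqref{eq:hyp} hold for $t=\circ$, and so does \eqref{eq:dec}. If $\chi>1$, then $\delta\le\eps/L\le\eps\lambda$, and Lemma \ref{lem:spec} applies to $H$ and to every $H_w$. For every $\chi$, we thus obtain perturbations $\Xi_j$ and $\Xi_j^w$, $j<t_0$, that carry the \emph{same} matrix $\wZ_0$ to $Z_{t_0}$ and to $Z_{t_0}^w$. By \eqref{eq:t0}, and since $1/\lambda\le L$ when $t_0>0$, they satisfy
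\begin{equation}\label{eq:pre}
\sum_{j<t_0}\big(\|\Xi_j\|+\|\Xi_j^w\|+\nr{\Xi_j-\Xi_j^w}\big)\lesssim L\delta+La^{1/20}\lesssim\eps .
\end{equation}

For $t\ge t_0$ put $\Xi_t=\Xi(Z_t,N_t)$ and $\Xi_t^w=\Xi(Z_t^w,N_t^w)$. We show by induction on $t\in[t_0,T]$ that these arguments lie in the domain of Lemma \ref{lem:disc}, and that for an absolute constant $K_1\ge1$ and all $w$,
\begin{equation}\label{eq:ind}
\|\Xi_t\|+\|\Xi_t^w\|+\nr{\Xi_t-\Xi_t^w}\le K_1\mu\delta e_t .
\end{equation}
Assume this for all indices in $[t_0,t)$, and assume that $K_1\eps$ is sufficiently small. By Lemma \ref{lem:disc}, $Z_t=\wZ_t(\Xi)$ and $Z_t^w=\wZ_t(\Xi^w)$, and both have norm at most $3$. By \eqref{eq:pre} and Lemma \ref{lem:sum},
\begin{equation}\label{eq:total}
\sum_{j<t}\big(\|\Xi_j\|+\|\Xi_j^w\|\big)\le CK_1\eps\le\eps_0 .
\end{equation}
So Lemma \ref{lem:stab} applies. Combined with Lemma \ref{lem:sum}, \eqref{eq:pre} and \eqref{eq:ind}, it gives
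\[
\|Z_t-\wZ_t(0)\|+\|Z_t^w-\wZ_t(0)\|+\nr{Z_t-Z_t^w}\le CK_1\eps\,e_t\le e_t .
\]
From here on, the constants do not depend on $K_1$. The first claim of Lemma \ref{lem:stab} yields $\|E_t\|+\|E_t^w\|\lesssim e_t$. By Lemma \ref{lem:sig}(i), each of $Z_t$ and $Z_t^w$ is a matrix of tubal rank at most $r$ plus a remainder with $\na\cdot\lesssim\tau\le e_t$. Hence \eqref{eq:lowrank} gives
\[
\na{E_t}+\na{E_t^w}\lesssim\sqrt{rk}\,e_t,\qquad \na{E_t-E_t^w}\le2\nr{Z_t-Z_t^w}+C\tau\lesssim e_t .
\]
Thus \eqref{eq:hyp} and \eqref{eq:dec} hold at time $t$. In particular $\|N_t\|,\|N_t^w\|\le1$. By Lemma \ref{lem:disc} and $\mu\le\delta$, the left side of \eqref{eq:ind} is at most $C'\mu\delta e_t$, where $C'\ge1$ depends on neither $K_1$ nor $\eps$. We take $K_1=C'$ and then fix $\eps$. This closes the induction.

In case (b), run the same induction without virtual sequences. The RIP constant is then at most $\delta/\sqrt{rk}$, and Step 2 is replaced by the bound $\|N_t\|\le2\delta\na{E_t}/\sqrt{rk}\lesssim\delta e_t$ from Lemma \ref{lem:rip}.

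\emph{Step 4: the upper bound.} By \eqref{eq:total}, Lemma \ref{lem:sig} applies for all $T_1\le t\le T$ with $\zeta\lesssim1$. So the hypotheses of Lemma \ref{lem:conv} hold with $\tau'=C\tau$, and $\|E_T\|_F\lesssim\tau$. In the tensor normalization, the error is $\lesssim\tau/\sqrt k\le nk\alpha^2/\sqrt r$.

\emph{Step 5: the lower bound.} Let $r<n$, and let $\ell_j$ be the $(r+1)$-st largest eigenvalue of the first Fourier slice of $\wZ_j$. Lemma \ref{lem:init} and $J_0\succeq\chi^{-1}I$ give $\ell_0\gtrsim a^2/\chi^2$. Since $D_j\succeq I$ and $F\preceq3\mu I$,
\[
\ell_{j+1}\ge(1-\|\Xi_j\|)^2\,\frac{\ell_j}{1+3\mu\ell_j}.
\]
With \eqref{eq:total}, this yields $1/\ell_T\lesssim1/\ell_0+\mu T\lesssim\chi^2/a^2$. The first slice of $M$ has rank at most $r$, so $\|E_T\|_F\ge\ell_T$. Dividing by $\sqrt k$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rip}]
Let $\eps$ be a small absolute multiple of $\eta$. Choose $c_\eta\le\eps$ so small that \eqref{eq:standing} holds and $a^{1/20}\le\eps$. By Lemma \ref{lem:rip},
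\begin{equation}\label{eq:crude}
\|(H-I)W\|\le2\eps\lambda\na W/\sqrt{rk}\qquad(W\in\mathbb S).
\end{equation}
In particular $\|N_\circ\|\le2\eps\lambda$. Lemma \ref{lem:spec} provides perturbations $\Xi_j$, $j<t_0$, with $\|\Xi_j\|\lesssim\eps$ for $j\in\{0,t_0-1\}$ and $\|\Xi_j\|\lesssim\eps\mu\lambda$ for all other $j$.

We show by induction on $t\in[t_0,T]$ that $\|Z_t\|\le3$ and $\|N_t\|\le1$, and that $\Xi_t=\Xi(Z_t,N_t)$ has norm at most $K_2\eps\mu\lambda$ for an absolute constant $K_2\ge1$. Assume this for all indices in $[t_0,t)$, and assume that $K_2\eps/\eta$ is sufficiently small. By Lemma \ref{lem:disc}, $Z_t=\wZ_t(\Xi)$ and $\|Z_t\|\le3$. Condition \eqref{eq:window} holds, and $\sum_{j<t}\|\Xi_j\|\lesssim K_2\eps L$, so $\zeta\le a^{-\eta}$.

Lemma \ref{lem:sig}(i) now bounds the noise term by $\tau'=C\tau a^{-\eta}\le\lambda$. Hence $\na{E_t}\lesssim\sqrt{rk}$, and \eqref{eq:crude} gives $\|N_t\|\lesssim\eps\lambda$. Since $\mu\le\eps\lambda$, Lemma \ref{lem:disc} gives $\|\Xi_t\|\lesssim\eps\mu\lambda$. The constant here does not depend on $K_2$, which closes the induction.

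Finally, Lemma \ref{lem:sig}(ii) and Lemma \ref{lem:conv} give $\|E_T\|_F\lesssim\tau a^{-\eta}$. Dividing by $\sqrt k$ proves the theorem.
\end{proof}

\section{Restricted Isometry Property}\label{app:rip}

The following is the usual polarization consequence of the RIP, written in our two norms.

\begin{lem}\label{lem:rip}
If $\oA$ satisfies $\mathrm{RIP}(2r,\delta)$, then for all $W,W'\in\mathbb S$,
\[
|\ip{(H-I)W,W'}|\le2\delta\na W\na{W'},\qquad\nr{(H-I)W}\le2\delta\na W .
\]
\end{lem}
\begin{proof}
If $W$ and $W'$ have tubal rank at most $r$ and unit Frobenius norm, applying the RIP to $W\pm W'$ gives $|\ip{(H-I)W,W'}|\le\delta$. For general $W$, take an optimal decomposition $W=\sum_iW_i$ and symmetrize each term. The symmetric part of $W_i$ has tubal rank at most $2r$. By eigendecomposition of its slices, it splits into two elements of $\mathbb S$ of tubal rank at most $r$, whose Frobenius norms sum to at most $\sqrt2\|W_i\|_F$. Treating $W'$ in the same way gives the first bound. The second follows by duality, since $(H-I)W$ is symmetric and symmetrization does not increase $\na\cdot$.
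\end{proof}

\section{Random Tubal Tensors}\label{app:rand}

We use two known facts about Gaussian matrices.

\begin{prop}[{\cite[Theorem II.13]{DS}}]\label{prop:sv}
Let $G\in\R^{p\times q}$, $p\le q$, have i.i.d.\ $\mathcal N(0,1)$ entries, and let $u>0$. With probability at least $1-2e^{-u^2/2}$, all $p$ singular values of $G$ lie in $[\sqrt q-\sqrt p-u,\ \sqrt q+\sqrt p+u]$.
\end{prop}

\begin{prop}[\cite{LMPV}]\label{prop:dev}
Let $G\in\R^{m\times p}$ have i.i.d.\ $\mathcal N(0,1/m)$ entries, let $\mathcal T$ be a subset of the unit sphere of $\R^p$, let $g\sim\mathcal N(0,I_p)$, and let $u>0$. With probability at least $1-2e^{-u^2}$,
\[
\sup_{x\in\mathcal T}\big||Gx|-1\big|\lesssim\frac{\mathbb E\sup_{x\in\mathcal T}|\ip{g,x}|+u}{\sqrt m}.
\]
\end{prop}

\begin{lem}\label{lem:grip}
If $\oA$ is Gaussian, $0<\delta<1$ and $m\ge Cnrk/\delta^2$, then $\oA$ satisfies $\mathrm{RIP}(2r,\delta)$ with probability at least $1-2e^{-n}$.
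\end{lem}
\begin{proof}
Let $g$ be an $n\times n\times k$ tensor with i.i.d.\ $\mathcal N(0,1)$ entries and Fourier slices $g^{(j)}$. By Parseval's identity, its inner product with a tensor of unit norm and tubal rank at most $2r$ is at most $(\frac{2r}k\sum_j\|g^{(j)}\|^2)^{1/2}$. Since $\mathbb E\|g^{(j)}\|^2\lesssim nk$, this has expectation $\lesssim\sqrt{nrk}$. Apply Proposition \ref{prop:dev} with $u=\sqrt n$.
\end{proof}

\begin{lem}\label{lem:init}
Let $\Omega$ have the law of $U_0$, and let $R\ge3r$. With probability at least $1-Cke^{-\tilde cR}$, we have $\|\Omega\|\lesssim a\chi$, and $J_0\Omega\Omega^\top J_0$ satisfies \eqref{eq:init} with an absolute constant $K_0$. If $r<n$, then on the same event the $(r+1)$-st singular value of the first Fourier slice of $\Omega$ is $\gtrsim a$.
\end{lem}
\begin{proof}
Each Fourier slice of $\Omega$ has i.i.d.\ real or circular complex Gaussian entries of variance $a^2/R$. We apply Proposition \ref{prop:sv} with $u=\sqrt R/10$ to real and imaginary parts, and take a union bound over the slices. This gives $\|\Omega\|\lesssim a(1+\sqrt{n/R})\lesssim a\chi$.

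In an orthonormal basis of the range of a slice of $\Pi$, the corresponding slice of $\Pi\Omega$ is a Gaussian matrix $G$ with at most $r$ rows. So $\|\Pi\Omega\|\lesssim a$, and $\|J_0\Omega\|\le\|\Pi\Omega\|+2\|\Omega\|/\chi\lesssim a$. For complex $G$, the inequality $|x^*G|\ge|\operatorname{Re}(x^*G)|$ bounds its smallest singular value from below by that of the real matrix obtained by stacking $\operatorname{Re}G$ on $\operatorname{Im}G$. That matrix has at most $2r\le2R/3$ rows. Hence, in both the real and the complex case, all singular values of $G$ are $\gtrsim a$. This proves \eqref{eq:init}. For the last claim, apply Proposition \ref{prop:sv} to $r+1\le2R/3$ rows of the first slice, which is real.
\end{proof}

\begin{lem}\label{lem:net}
There is a set $\mathcal W\subset\mathbb S$ of at most $k9^{2n}$ matrices of tubal rank one and unit Frobenius norm such that
\[
\tfrac12\|W\|\le\max_{w\in\mathcal W}|\ip{w,W}|\le\sqrt2\,\|W\|\qquad\text{for all }W\in\mathbb S .
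\]
\end{lem}
\begin{proof}
For a real slice, let $u$ run over a $\frac14$-net of the unit sphere of $\R^n$, and let $w$ have $uu^\top$ in that slice and zero in all others. For a conjugate pair of slices, let $u$ run over a $\frac14$-net of the unit sphere of $\mathbb C^n$, and place $uu^*/\sqrt2$ and its conjugate in the pair. Each net can be chosen with at most $9^{2n}$ points. If $W^{(j)}$ is the corresponding slice of $W$, then $\ip{w,W}$ equals $u^*W^{(j)}u$ or $\sqrt2\,u^*W^{(j)}u$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net, which gives the claim.
\end{proof}

\end{document}
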